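# A Short Proof of the Variational Characterization of the Diffusion Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem behind Spectral Guidance (Moreira et al., 2026): the whitened correlation between two noisy views of a sample is maximized by the leading singular functions of the diffusion's conditional expectation operator. The proof uses a one-line integral bound, a lemma about maximizing over a single function, and the fact that $K-1$ homogeneous linear equations in $K$ unknowns have a nonzero solution. It evaluates no Gaussian integral and quotes neither the spectral theorem nor Ky Fan's maximum principle. It covers every compactly supported prior and identifies all maximizers. In particular, the optimal subspace is unique exactly when the spectrum has a gap at the cutoff, a condition missing from the original statement.

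## 1 Introduction

Spectral Guidance steers a diffusion model by expanding the guidance signal in the singular functions of a conditional expectation operator. These functions are learned from pairs of independently noised copies of the data. The justification is Theorem 4.2 of Moreira et al. (2026), which gives the optimal value and the maximizers of the training objective.

The original proof has four stages. A long Gaussian estimate shows that the operator is Hilbert–Schmidt. The theory of compact operators then supplies a singular value decomposition (SVD). A matrix square root converts the objective into a constrained trace problem. Finally, that problem is solved by quoting Ky Fan's principle, under the name Courant–Fischer. This last citation contains the whole optimization argument, including the description of the maximizers.

We work with one function at a time. The objective depends only on the span of the features, so we may evaluate it in any orthonormal basis of that span. We choose the basis so that each member competes in the one-function problem solved by the corresponding singular function. The upper bound then holds term by term, and so does the equality case.

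The paper makes three contributions:

- **A shorter complete proof.** A single lemma both constructs the singular functions and identifies the maximizers.
- **A one-line analytic step.** The only property of the noise that we need is an integrable upper bound on its density. The same bound shows that the nontrivial spectrum vanishes at high noise.
- **The exact uniqueness statement.** We allow repeated and zero singular values, and give a prior for which the optimal subspace is not unique.

## 2 Related Work

**Trace objectives.** The underlying extremal principle is due to Fan (1949). Its equality case is also known; see, for example, Basso (2020, §3.1). McGibbon and Pande (2015, Theorem 2) deduce from Fan's principle the bound on the whitened trace for a compact self-adjoint operator. Zhai et al. (2024) use the same objective, the *ratio trace*, for augmentation operators. Zhai et al. (2025, Theorem 10) characterize the optimizers of a constrained version by expanding the features in the singular basis. These works start from an available spectral decomposition.

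**Finite $\chi^2$-information.** Rényi (1959) showed that maximal correlation is attained when the $\chi^2$-information is finite. Goldfeld et al. (2020, Proposition 3 and Corollary 1) prove finiteness for bounded inputs under Gaussian noise, using convexity and the formula for the $\chi^2$-divergence between Gaussians. This is already much shorter than the estimate of Moreira et al. Our Lemma A.1 is instead an instance of the comparison between $\chi^2$-information and maximal leakage (Issa and Gastpar, 2018; see also Esposito et al., 2021).

**Successive maximization.** Constructing eigenvectors one at a time by maximizing a quadratic form is classical (Riesz and Sz.-Nagy, 1955). Our choice of basis is the device used for best-fit subspaces of a finite data set in Blum et al. (2020, Chapter 3).

None of these devices is new. Our contribution is to combine them into a proof of the full diffusion theorem, including existence and the equality case, that needs none of the general theorems above. Table 1 compares the routes.

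**Table 1. What each proof uses.** The middle route is the shortest we know how to assemble from earlier results on this operator and objective.

| Step | Moreira et al. | Earlier results combined | This paper |
|---|---|---|---|
| Integrability | Lower bound on $p_t$, completing a square, Young's inequality, Gaussian integral | Convexity of $\chi^2$, Gaussian $\chi^2$ formula | $p^2\le mp$ when $0\le p\le m$ |
| Singular functions | Hilbert–Schmidt implies compact; spectral theorem | Same | Lemma A.2, iterated |
| Optimal value | Matrix square root, constrained problem, Ky Fan | Whitening, Ky Fan | Dimension count |
| Maximizers | Read off from the citation; ties not treated | Equality case of Ky Fan | Lemma A.2 again |

## 3 Preliminaries

**Noisy views.** Let $X_0$ have any law $\mu_0$ on $\mathbb R^d$ with $|X_0|\le R$ almost surely. No density is required. Fix a timestep with $0<\bar\alpha_t<1$, put $a=\sqrt{\bar\alpha_t}$ and $b=\sqrt{1-\bar\alpha_t}$, and let

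$$X_t=aX_0+b\epsilon,\qquad \tilde X_t=aX_0+b\tilde\epsilon,$$

where $\epsilon,\tilde\epsilon\sim\mathcal N(0,I)$ and $X_0$ are independent. Write $p_t(y\mid x)$ for the density of $\mathcal N(ax,b^2I)$, and $p_t(y)=\mathbb E[p_t(y\mid X_0)]>0$ for the density of $X_t$.

**Operators.** Let $\mathcal H_0=L^2(\mu_0)$ and $\mathcal H_t=L^2(p_t)$, both real. The space $\mathcal H_t$ is infinite-dimensional. Define

$$(T_th)(y)=\mathbb E[h(X_0)\mid X_t=y],\qquad (T_t^*g)(x)=\mathbb E[g(X_t)\mid X_0=x].$$

Both maps fix constants and are contractions by Jensen's inequality. They are adjoint because $\langle T_th,g\rangle$ and $\langle h,T_t^*g\rangle$ both equal $\mathbb E[h(X_0)g(X_t)]$. Hence $A:=T_tT_t^*$ is self-adjoint. Since the two views are independent given $X_0$,

$$q(g):=\mathbb E[g(X_t)g(\tilde X_t)]=\|T_t^*g\|^2=\langle g,Ag\rangle\le\|g\|^2. \tag{1}$$

**Singular systems.** We omit $t$ from singular values and functions. A *singular system* is an orthonormal sequence $\phi_1\equiv1,\phi_2,\dots$ in $\mathcal H_t$, with numbers $1=\sigma_1\ge\sigma_2\ge\dots\ge0$, such that

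$$Ag=\sum_{k\ge1}\sigma_k^2\langle g,\phi_k\rangle\phi_k\qquad\text{for all }g\in\mathcal H_t. \tag{2}$$

These are the usual singular values and left singular functions. Indeed, an SVD $T_th=\sum_k\sigma_k\langle h,\psi_k\rangle\phi_k$ gives (2). Conversely, (2) gives an SVD on setting $\psi_k=T_t^*\phi_k/\sigma_k$ whenever $\sigma_k>0$.

## 4 Spectral Representation, One Function at a Time

We state the results here and prove them in Appendix A.

### 4.1 Spectral Decomposition

Put $\rho_t=aR/b$ and $s_+=\max(s,0)$, and define

$$M_t:=(2\pi)^{-d/2}\int_{\mathbb R^d}\exp\!\left(-\tfrac12(|z|-\rho_t)_+^2\right)dz<\infty .$$

**Proposition 4.1 (Existence).** *A singular system exists, with $\sum_{k\ge1}\sigma_k^2\le M_t$.*

By dominated convergence, $M_t\to1$ as $\bar\alpha_t\to0$. Thus $\sum_{k\ge2}\sigma_k^2\to0$, which also recovers Proposition A.7 of Moreira et al.

### 4.2 Learning the Spectrum

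Call $f=(f_1,\dots,f_K)^\top\in\mathcal H_t^K$ *admissible* if $\mathbb E[f(X_t)]=0$ and

$$\boldsymbol\Sigma_t(f):=\mathbb E[f(X_t)f(X_t)^\top]\succ0 .$$

For such $f$, set

$$\mathbf C_t(f):=\mathbb E[f(X_t)f(\tilde X_t)^\top],\qquad J_t(f):=\operatorname{Tr}\!\left(\mathbf C_t(f)\boldsymbol\Sigma_t(f)^{-1}\right).$$

**Theorem 4.2 (Variational characterization).** *Fix any singular system and any $K\ge1$.*

1. *The maximum over admissible $f$ is attained, and*
$$\max_f J_t(f)=\sum_{k=2}^{K+1}\sigma_k^2 .$$
2. *An admissible $f$ is a maximizer if and only if its span has an orthonormal basis $g_2,\dots,g_{K+1}$ of left singular functions for $\sigma_2,\dots,\sigma_{K+1}$, meaning that $Ag_k=\sigma_k^2g_k$.*
3. *The identity*
$$\operatorname{span}\{f_k\}_{k=1}^K=\operatorname{span}\{\phi_k\}_{k=2}^{K+1}$$
*holds for every maximizer $f$ if and only if $\sigma_{K+1}>\sigma_{K+2}$.*

**Relation to the original statement.** Moreira et al. assert part 1 and the identity in part 3, with no gap condition. When $\sigma_{K+1}=\sigma_{K+2}$, the right side of that identity depends on the choice of singular functions. If the choice may depend on the maximizer, their claim is part 2. If the choice is fixed in advance, part 3 proves their claim in every case where it is true. Appendix B shows that ties occur under their hypotheses.

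## 5 Limitations

**Population objective.** Like the original theorem, ours concerns exact expectations and arbitrary square-integrable features. It does not address finite batches, ridge regularization or network training.

**Size of the bound.** The constant $M_t$ depends on the dimension, whereas the bound of Goldfeld et al. depends only on the ratio of the signal's diameter to the noise level. Theorem 4.2 needs only finiteness.

## 6 Conclusion

In a suitable basis, the whitened objective splits into $K$ terms, each bounded by one squared singular value. Equality forces each basis function to solve the same problem that produces the corresponding singular function. Existence, the optimal value and the set of maximizers therefore all reduce to a problem about a single function.

## References

- Basso, G. (2020). Almost minimal orthogonal projections. arXiv:2001.08698.
- Blum, A., Hopcroft, J., and Kannan, R. (2020). *Foundations of Data Science*. Cambridge University Press.
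- Esposito, A. R., Gastpar, M., and Issa, I. (2021). Generalization error bounds via Rényi-, $f$-divergences and maximal leakage. *IEEE Trans. Inf. Theory*. arXiv:1912.01439.
- Fan, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proc. Natl. Acad. Sci. USA* 35, 652–655.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. (2020). Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*. arXiv:1905.13576.
- Issa, I., and Gastpar, M. (2018). Computable bounds on the exploration bias. *IEEE ISIT*.
- McGibbon, R. T., and Pande, V. S. (2015). Variational cross-validation of slow dynamical modes in molecular kinetics. *J. Chem. Phys.* arXiv:1407.8083.
- Moreira, G., Marques, M., Costeira, J. P., and Xiong, C. (2026). Spectral Guidance for flexible and efficient control of diffusion models. arXiv:2605.28900.
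- Rényi, A. (1959). On measures of dependence. *Acta Math. Acad. Sci. Hungar.* 10, 441–451.
- Riesz, F., and Sz.-Nagy, B. (1955). *Functional Analysis*. Ungar.
- Zhai, R., Liu, B., Risteski, A., Kolter, Z., and Ravikumar, P. (2024). Understanding augmentation-based self-supervised representation learning via RKHS approximation and regression. *ICLR*. arXiv:2306.00788.
- Zhai, R., Yang, K., Tsai, C.-P., Varici, B., Kolter, Z., and Ravikumar, P. (2025). Contextures: Representations from contexts. arXiv:2505.01557.

## A Theoretical Results

The proof has three parts.

- **Appendix A.1** bounds the second moment of the likelihood ratio.
- **Appendix A.2** solves the one-function problem and deduces Proposition 4.1.
- **Appendix A.3** proves Theorem 4.2.

Besides basic integration and orthogonal expansions, we use one textbook fact: every sequence in the closed unit ball of a Hilbert space has a subsequence converging weakly to a point of that ball.

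### A.1 Integrability

**Lemma A.1 (Envelope bound).** *Let $r_x(y):=p_t(y\mid x)/p_t(y)$. Then $\mathbb E\|r_{X_0}\|^2\le M_t$, where the norm is that of $\mathcal H_t$.*

*Proof.* For $|x|\le R$, the triangle inequality gives

$$p_t(y\mid x)\le m(y):=(2\pi b^2)^{-d/2}\exp\!\left(-\frac{(|y|-aR)_+^2}{2b^2}\right).$$

By Tonelli's theorem,

$$\mathbb E\|r_{X_0}\|^2=\int\frac{\mathbb E[p_t(y\mid X_0)^2]}{p_t(y)}\,dy\le\int m(y)\,\frac{\mathbb E[p_t(y\mid X_0)]}{p_t(y)}\,dy=\int m(y)\,dy=M_t.\qquad\square$$

So $r_x\in\mathcal H_t$ for $\mu_0$-almost every $x$. For these $x$ we have $(T_t^*g)(x)=\int g(y)p_t(y\mid x)\,dy=\langle g,r_x\rangle$, and (1) becomes

$$q(g)=\mathbb E\big[\langle g,r_{X_0}\rangle^2\big]. \tag{3}$$

### A.2 Singular Value Decomposition

**Lemma A.2 (One function).** *Let $E\subset\mathcal H_t$ be the orthogonal complement of finitely many eigenfunctions of $A$. Then $q$ attains its supremum $\lambda$ on the unit sphere of $E$, and every maximizer $g$ satisfies $Ag=\lambda g$.*

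*Proof.* The subspace $E$ is closed and nonzero, and $q(u)\le\lambda\|u\|^2$ for $u\in E$.

**Attainment.** If $\lambda=0$, every unit vector of $E$ is a maximizer. Otherwise, take unit vectors $u_n\in E$ with $q(u_n)\to\lambda$. Along a subsequence they converge weakly to some $u\in E$ with $\|u\|\le1$. Almost surely, $\langle u_n,r_{X_0}\rangle^2$ tends to $\langle u,r_{X_0}\rangle^2$ and is at most $\|r_{X_0}\|^2$. Lemma A.1 and dominated convergence in (3) give $q(u)=\lambda$. Then $\lambda\le\lambda\|u\|^2$, so $\|u\|=1$.

**Eigenvalue equation.** Let $g$ be any maximizer. Since $A$ is self-adjoint, it maps $E$ into itself, so $h:=\lambda g-Ag$ lies in $E$. The polynomial

$$s\mapsto\lambda\|g+sh\|^2-q(g+sh)$$

is nonnegative and vanishes at $s=0$. Its linear coefficient, $2\langle\lambda g-Ag,h\rangle=2\|h\|^2$, is therefore zero. $\square$

*Proof of Proposition 4.1.* Start from the eigenfunction $\phi_1\equiv1$, with $\sigma_1=1$. For $k\ge2$, use Lemma A.2 to choose a unit maximizer $\phi_k$ of $q$ in

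$$E_k:=\{\phi_1,\dots,\phi_{k-1}\}^\perp,$$

and put $\sigma_k=\sqrt{q(\phi_k)}$. Then $A\phi_k=\sigma_k^2\phi_k$, so the construction continues. The $\sigma_k$ are nonincreasing, by (1) and because the $E_k$ are nested. By (3) and Bessel's inequality,

$$\sum_k\sigma_k^2=\mathbb E\sum_k\langle\phi_k,r_{X_0}\rangle^2\le M_t .$$

Write any $g\in\mathcal H_t$ as $\sum_k\langle g,\phi_k\rangle\phi_k+u$, where $u$ lies in every $E_k$. Then $\|T_t^*u\|^2\le\sigma_k^2\|u\|^2\to0$, so $Au=0$. Applying $A$ to $g$ gives (2). $\square$

### A.3 Variational Characterization

*Proof of Theorem 4.2.* For the given singular system, again write $E_k=\{\phi_1,\dots,\phi_{k-1}\}^\perp$. By (2) and Bessel's inequality, every unit vector $u\in E_k$ satisfies

$$q(u)=\sum_{j\ge k}\sigma_j^2\langle u,\phi_j\rangle^2\le\sigma_k^2 . \tag{4}$$

Let $f$ be admissible. Its span $V$ has dimension $K$ and is orthogonal to $\phi_1\equiv1$.

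**Changing basis.** Let $g=(g_2,\dots,g_{K+1})^\top$ be any orthonormal basis of $V$, and write $f=Lg$ with $L$ invertible. Then $\boldsymbol\Sigma_t(f)=LL^\top$ and $\mathbf C_t(f)=L\mathbf C_t(g)L^\top$, so

$$J_t(f)=\operatorname{Tr}\!\left(L\,\mathbf C_t(g)\,L^{-1}\right)=\sum_{k=2}^{K+1}q(g_k). \tag{5}$$

**Choosing the basis.** For $k=K+1,K,\dots,2$, in this order, pick a unit vector $g_k\in V$ orthogonal to

$$\phi_2,\dots,\phi_{k-1}\quad\text{and}\quad g_{k+1},\dots,g_{K+1}.$$

This imposes $(k-2)+(K+1-k)=K-1$ homogeneous linear conditions on a $K$-dimensional space, so $g_k$ exists. The result is an orthonormal basis of $V$ with $g_k\in E_k$. By (4) and (5),

$$J_t(f)=\sum_{k=2}^{K+1}q(g_k)\le\sum_{k=2}^{K+1}\sigma_k^2 . \tag{6}$$

The admissible choice $f=(\phi_2,\dots,\phi_{K+1})^\top$ gives equality. This proves part 1.

**Equality.** If equality holds in (6), then $q(g_k)=\sigma_k^2$ for each $k$. By (4), $g_k$ maximizes $q$ on the unit sphere of $E_k$, and Lemma A.2 gives $Ag_k=\sigma_k^2g_k$. Conversely, if $V$ has an orthonormal basis satisfying these equations, then (5) shows that $f$ is a maximizer. This proves part 2.

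**Uniqueness.** Suppose $\sigma_{K+1}>\sigma_{K+2}$, and let $f$ be a maximizer with basis $(g_k)$ as in part 2. Each $g_k$ is orthogonal to $\phi_1$. It is also orthogonal to every $\phi_j$ with $j\ge K+2$, because their eigenvalues differ. Since $\sigma_k>0$, equation (2) gives

$$g_k=\sigma_k^{-2}Ag_k\in\operatorname{span}\{\phi_2,\dots,\phi_{K+1}\}.$$

Both spans have dimension $K$, so they coincide. If instead $\sigma_{K+1}=\sigma_{K+2}$, then $(\phi_2,\dots,\phi_K,\phi_{K+2})^\top$ is a maximizer with a different span. This proves part 3. $\square$

## B Illustrative Example

**Setup.** Let $X_0$ be uniform on $[-\tfrac12,\tfrac12]^2$, one of the priors visualized by Moreira et al., and take $K=1$. Let $A'$ be the operator $A$ for the uniform prior on $[-\tfrac12,\tfrac12]$. Let $u$ be its second singular function, with $A'u=\lambda u$. We have $\lambda>0$, because the centered function $y\mapsto y$ has $q=a^2/12>0$.

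**Result.** By Proposition 4.1, $A'$ has an orthonormal eigenbasis, obtained by completing a singular system with vectors from its kernel. The two coordinates are independent, so $A(v\otimes w)=A'v\otimes A'w$. Products of the basis functions thus form an orthonormal eigenbasis of $A$, and their eigenvalues multiply.

Among the products other than $1\otimes1$, the largest eigenvalue is $\lambda$, attained by both $u\otimes1$ and $1\otimes u$. Hence $\sigma_2=\sigma_3>0$ at every timestep. The functions $u(y_1)$ and $u(y_2)$ are orthogonal maximizers of $J_t$, so no single choice of $\phi_2$ spans both.
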